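# Identifying Hierarchical Latent Factors via Pivot Positions: A Short Proof of the HCA Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Component Analysis (HCA) learns ordered latent factors from data collected in several domains. Jin, Syrgkanis, Kakade and Zhang show that, in an exact linear model, it recovers the factors up to a lower-triangular transformation. The main difficulty is that independent component analysis (ICA) returns its rows in a different unknown order in each domain. We give a short proof of the full guarantee from one observation: the span of a set of ICA rows determines which latent nodes they belong to. This aligns all domains at once, and a dimension count finishes the proof without induction. The same observation handles arbitrary acyclic graphs. It also shows that a hierarchy is identifiable exactly when every weight between consecutive factors varies across domains, so two generic domains suffice.

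## 1 Introduction

Benchmark scores of language models are well described by a few latent capabilities. Jin et al. (2025) model these capabilities by a linear structural causal model whose weights depend on the base-model family, and they introduce HCA to fit it. Their main theorem (Theorem 1 in their Appendix C.2) says that, in the exact model, HCA recovers each capability up to scaling and mixing with earlier ones.

A proof faces two obstacles. First, ICA is run separately in each domain, so the same row position need not refer to the same latent node in two domains. Second, even an ordering on which the domains agree need not be causal.

Existing arguments work through the graph one node at a time:

- (i) Jin & Syrgkanis (2024) match rows by the distributions of their sources, which must therefore agree across domains. They then grow an ancestral set using projections and rank tests.
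- (ii) Jin et al. (2025) let these distributions vary. They take the first position at which an ordering fails, project out the earlier rows, compare the supports of the residuals, and apply a rank inequality.
- (iii) Chen et al. (2026) obtain triangular identifiability with a different algorithm. They characterize a root by an independence condition, regress it out, and repeat on the reduced model.

Our proof has no such recursion. Write a vector in the basis of true unmixing rows, and call the position of its last nonzero coordinate its *pivot*. The ICA row of node $i$ has pivot $i$ in every domain, and combining rows with distinct pivots creates no new pivot. Hence two sets of ICA rows with the same span belong to the same nodes. This removes the first obstacle, and comparing two dimensions removes the second. The invariance of pivots is a classical fact from Gaussian elimination. Our contribution is to show that it replaces the recursive argument.

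Lemma 1 and Section 3.2 contain the whole proof. Section 4 then answers two further questions: what HCA recovers when the graph is not complete, and how much variation across domains is necessary.

### 1.1 Notation

There are $d$ latent factors, $n\ge d$ observed variables and $K$ domains. We write $[d]=\{1,\dots,d\}$. In domain $k\in[K]$,

$$
z=A_kz+\Omega_k^{1/2}\epsilon^{(k)},\qquad x=Gz. \tag{1}
$$

The shared matrix $G\in\mathbb R^{n\times d}$ has full column rank, $\Omega_k$ is positive diagonal, and $\epsilon^{(k)}$ has independent components of unit variance. The nodes of the causal graph $\mathcal G$ are numbered topologically, and $(A_k)_{ij}=0$ unless $j$ lies in the parent set $\mathrm{pa}(i)$. Thus $A_k$ is strictly lower-triangular. The graph is *complete* if $\mathrm{pa}(i)=[i-1]$ for all $i$.

Put $H=(G^\top G)^{-1}G^\top$ and $B_k=\Omega_k^{-1/2}(I-A_k)$, so that $z=Hx$ and $\epsilon^{(k)}=B_kHx$. Let $h_i$ and $r_{k,i}$ be the $i$-th rows of $H$ and $B_kH$, and set

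$$
V_j=\operatorname{span}(h_1,\dots,h_j),\qquad V_0=\{0\}.
$$

Since $B_k$ is invertible and lower-triangular, $r_{k,1},\dots,r_{k,j}$ is a basis of $V_j$ for every $k$.

## 2 From row orderings to subspaces

We begin by showing how to read node labels from a subspace.

**Definition 1.** The *pivot* of a nonzero vector $\sum_i c_ih_i$ is the largest $i$ with $c_i\neq0$. For a subspace $W\subseteq V_d$, let $\operatorname{piv}(W)$ be the set of pivots of its nonzero vectors.

**Lemma 1.** *If $W=\operatorname{span}\{r_{k,i}:i\in S\}$ for some domain $k$ and some $S\subseteq[d]$, then $S=\operatorname{piv}(W)$.*

*Proof.* The row $r_{k,i}$ has pivot $i$, because $B_k$ is lower-triangular with nonzero diagonal. A nonzero combination $\sum_{i\in S}c_ir_{k,i}$ therefore has pivot $\max\{i\in S:c_i\ne0\}$. So every element of $S$ occurs as a pivot, and nothing else does. $\square$

The set $\operatorname{piv}(W)$ is defined without reference to a domain.

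> **FINDING 1: EQUAL SPANS HAVE EQUAL LABELS**
>
> If rows from two domains span the same subspace, they belong to the same set of latent nodes.

## 3 Hierarchical Component Analysis

We recall the algorithm of Jin et al. (2025) and then prove its guarantee.

### 3.1 Algorithm description

HCA receives an ICA unmixing matrix $M_k\in\mathbb R^{d\times n}$ from each domain. For every tuple $(M_1',\dots,M_K')$ obtained by reordering their rows, it forms a candidate as follows.

1. **Extract directions.** For each $j$ and $k$, project row $j$ of $M_k'$ onto the orthogonal complement of its first $j-1$ rows. Stack the $K$ residuals at position $j$ and take a top right singular vector $\hat h_j$. These vectors are the rows of $\hat H$.
2. **Fit weights.** Choose $\hat B_k$ minimizing $\|M_k'-B\hat H\|_F$ over lower-triangular $B$.
3. **Score the fit.** Let $J_k=\hat B_k\hat H M_k'^{\top}(M_k'M_k'^{\top})^{-1}$, and let $\tilde J_k$ be $J_k$ with its rows scaled to unit length. The *maximum inexactness coefficient* is
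$$
\mathrm{MIC}=\max_k\frac1d\sum_{i\ne j}(\tilde J_k)_{ij}^2 .
$$

HCA returns a candidate of smallest MIC, with ties broken arbitrarily. If some $J_k$ has a zero row, the score is undefined and the candidate is discarded. Thus the MIC is zero exactly when every $J_k$ is diagonal and invertible.

### 3.2 Identifiability guarantee

**Assumption 1** (Node-level non-degeneracy; Jin & Syrgkanis, 2024). For each $i$, the $i$-th rows of $B_1,\dots,B_K$ span a space of dimension $|\mathrm{pa}(i)|+1$.

These rows are supported on $\mathrm{pa}(i)\cup\{i\}$, so the assumption says that

$$
\operatorname{span}\{r_{k,i}:k\in[K]\}=\operatorname{span}\{h_l:l\in\mathrm{pa}(i)\cup\{i\}\}. \tag{2}
$$

For the complete graph, the right side is $V_i$.

**Assumption 2** (Exact ICA). For each $k$, the rows of $M_k$ are nonzero multiples of $r_{k,1},\dots,r_{k,d}$, in an unknown order.

**Remark 1.** The original proof starts from the same property, and non-Gaussianity is needed only to secure it. The standard ICA uniqueness theorem (Comon, 1994; Eriksson & Koivunen, 2004) concerns a vector $\epsilon$ with independent unit-variance components, at most one of them Gaussian. It states that if $C$ is invertible and $C\epsilon$ has independent components, then $C$ is a permutation matrix times an invertible diagonal matrix. An exact ICA solution has rank $d$, has its rows in the span $V_d$ of the data, and makes the components of $M_kx$ independent. Taking $C=M_kGB_k^{-1}$ gives $M_k=M_kGH=CB_kH$, which is Assumption 2. We do not need the further hypothesis of Jin et al. that the sources have distinct distributions.

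**Theorem 1** (Jin et al., 2025). *Let $\mathcal G$ be complete, let $K\ge d$, and suppose Assumptions 1 and 2 hold. Then every output of HCA has zero MIC and satisfies*

$$
\hat H=LH
$$

*for an invertible lower-triangular matrix $L$. In particular, the recovered factors are $\hat Hx=Lz$, so the $i$-th is a linear combination of $z_1,\dots,z_i$ with a nonzero coefficient on $z_i$.*

*Proof.* For a candidate $\hat H$, write $W_j=\operatorname{span}(\hat h_1,\dots,\hat h_j)$. It suffices to show that the output has zero MIC and that $W_j=V_j$ for every $j$.

**Step 1: zero MIC is attained.** Put every $M_k'$ in the true order, so that its first $j$ rows span $V_j$. All residuals at position $j$ are then nonzero vectors on the line $V_j\cap V_{j-1}^{\perp}$, and so is $\hat h_j$. Hence $W_j=V_j$. This space contains row $j$ of $M_k'$, so the triangular fit is exact and $J_k=I$. The output of HCA therefore has zero MIC.

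**Step 2: zero MIC gives equal spans.** Consider any candidate with zero MIC. Each $\hat h_j$ is a combination of residuals, so it lies in $V_d$. Since $M_k'^{\top}(M_k'M_k'^{\top})^{-1}M_k'$ is the orthogonal projector onto $V_d$, we have $J_kM_k'=\hat B_k\hat H$. As $J_k$ is diagonal and invertible,

$$
M_k'=(J_k^{-1}\hat B_k)\hat H,\qquad\text{with } J_k^{-1}\hat B_k\text{ lower-triangular}.
$$

The first $j$ rows of $M_k'$ thus lie in $W_j$. They are independent and $\dim W_j\le j$, so they form a basis of it. By Lemma 1, their node labels are $S_j:=\operatorname{piv}(W_j)$ in every domain:

$$
W_j=\operatorname{span}\{r_{k,i}:i\in S_j\}\quad\text{for all }k,\qquad |S_j|=\dim W_j=j. \tag{3}
$$

**Step 3: count dimensions.** Let $m=\max S_j$, so that $m\ge j$. By (3) and (2),

$$
W_j\supseteq\operatorname{span}\{r_{k,m}:k\in[K]\}=V_m\supseteq V_j .
$$

Both ends have dimension $j$, so $W_j=V_j$. $\square$

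**Remark 2.** We state the conclusion as in Section 3.2 of Jin et al. Their appendix prints $G$ for $H$ and $j<i$ for $j\le i$. In terms of the mixing matrix, the conclusion is that the pseudoinverse of $\hat H$ is $GL^{-1}$. We also project out the *earlier* rows, as their Section 3.1 and their proof do, since the index set printed in their Algorithm 2 includes the current row. Their optional Gram–Schmidt step does not affect the proof: the rows in Step 1 are already orthonormal, and Step 2 needs only that the rows lie in $V_d$.

## 4 Further consequences

Steps 1 and 2 use neither Assumption 1 nor completeness of the graph. Equation (3) therefore holds for every output of HCA under exact ICA, and changing Step 3 gives two further results.

### 4.1 Arbitrary acyclic graphs

The proof of Jin et al. also argues that the selected ordering is common to all domains and topological. We obtain this for every acyclic graph.

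**Theorem 2.** *Under Assumptions 1 and 2, for every output of HCA there is a topological ordering $\sigma(1),\dots,\sigma(d)$ of $\mathcal G$ such that, for all $j$ and $k$, row $j$ of $M_k'$ is a multiple of $r_{k,\sigma(j)}$ and $W_j=\operatorname{span}(h_{\sigma(1)},\dots,h_{\sigma(j)})$.*

*Proof.* In every domain, the first $j$ rows have label set $S_j$. Thus row $j$ has the same label $\sigma(j)$ in all domains, and $S_j=\{\sigma(1),\dots,\sigma(j)\}$. Taking the span of (3) over all $k$ and using (2) gives

$$
W_j=\operatorname{span}\Big\{h_l:\ l\in S_j\cup\bigcup_{i\in S_j}\mathrm{pa}(i)\Big\}.
$$

Since $\dim W_j=|S_j|$, the set $S_j$ contains the parents of all its members. So $\sigma$ is topological and $W_j$ has the stated form. $\square$

### 4.2 How much variation is needed

For the complete graph, Assumption 1 requires at least $d$ domains. It can be replaced by a weaker condition that is also necessary.

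**Theorem 3.** *Suppose Assumption 2 holds, with arbitrary strictly lower-triangular matrices $A_k$. The following are equivalent.*

- *(a) For each $i\in\{2,\dots,d\}$, the weight $(A_k)_{i,i-1}$ is not constant in $k$.*
- *(b) Every candidate of smallest MIC satisfies $\hat H=LH$ for an invertible lower-triangular $L$.*

*If (a) fails, there is a second model of the form (1), with the same observed distributions, whose unmixing matrix is not of the form $LH$.*

*Proof.* Rescale $r_{k,i}$ to $u_{k,i}=h_i-\sum_{l<i}(A_k)_{il}h_l$.

Assume (a), and let $i\in S_j$ with $i\ge2$. Choose $k,k'$ with $(A_k)_{i,i-1}\ne(A_{k'})_{i,i-1}$. The vector $u_{k,i}-u_{k',i}$ lies in $W_j$ by (3), and it has pivot $i-1$. Hence $i-1\in S_j$. It follows that $S_j=[j]$ and $W_j=V_j$, which is (b).

Now suppose that for some $i\ge2$ we have $(A_k)_{i,i-1}=a$ for all $k$. Define $\tilde H=TH$, with $T$ invertible, by

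$$
\tilde h_{i-1}=h_i-ah_{i-1},\qquad \tilde h_i=h_{i-1},\qquad \tilde h_l=h_l\ \text{ otherwise}.
$$

The first $j$ rows of $\tilde H$ span $V_j$ for every $j\neq i-1$, but not for $j=i-1$. In every domain,

$$
u_{k,i}\in\tilde h_{i-1}+V_{i-2},\qquad u_{k,i-1}\in\tilde h_i+V_{i-2}.
$$

Let $P$ exchange coordinates $i-1$ and $i$. These relations give $P(I-A_k)H=(I-\tilde A_k)\tilde H$ with $\tilde A_k$ strictly lower-triangular. Consequently $\tilde z=Tz$ satisfies

$$
\tilde z=\tilde A_k\tilde z+(P\Omega_kP)^{1/2}P\epsilon^{(k)},\qquad x=GT^{-1}\tilde z .
$$

This is a model of the form (1) with the same observations and with unmixing matrix $\tilde H$. The same matrices $M_k$ satisfy Assumption 2 for it. Step 1, applied to this model, gives a zero-MIC candidate with $W_{i-1}\ne V_{i-1}$. Thus (b) fails. $\square$

> **FINDING 2: TWO DOMAINS CAN SUFFICE**
>
> In the exact model, two domains identify a hierarchy of any length up to triangular mixing, provided they differ in every weight between consecutive factors.

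## 5 Scope, limitations, and conclusion

The HCA guarantee follows from the invariance of pivots and one dimension count.

**For the proof.** The division into attaining zero MIC and analyzing zero MIC comes from Jin et al. (2025). Step 1 is a direct version of their Proposition 2, and Step 3 plays the role of their rank inequality. The main saving is in the alignment of domains, where Lemma 1 replaces the minimal counterexample, the tracking of projected residuals and the comparison of their supports. Their QR normalization is also unnecessary.

**For applications.** In an exact three-factor model, such as the one that motivates their capability analysis, the hierarchy is identified precisely when the weights of $z_1\to z_2$ and $z_2\to z_3$ both vary across families.

**Limits.** Like the original theorem, these results assume an exact model and exact ICA, and they give no finite-sample bound. We do not address the finer recovery of individual edges and factors studied by Jin & Syrgkanis (2024) and Chen et al. (2026).

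## A Related Work

**General environments.** The closest results are those of Jin & Syrgkanis (2024), Jin et al. (2025) and Chen et al. (2026). All three assume node-level non-degeneracy and state their identifiability theorems for at least $d$ domains. Chen et al. already remove the requirement that sources have distinct distributions, so that relaxation is not new here. We know of no earlier non-recursive proof of Theorem 1 and no earlier statement of the criterion in Theorem 3.

**Pivots and triangular matrices.** Lemma 1 is the familiar fact that the pivot positions of an echelon basis depend only on its span. Applied to a full chain of subspaces, it gives the uniqueness of the permutation in the Bruhat decomposition; see Glaudo et al. (2025) for that decomposition in the language of flags. The use of triangularity to resolve the ICA permutation goes back to Shimizu et al. (2006), where the causal variables are observed.

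**Interventional data.** Squires et al. (2023) recover ancestral relations from differences of precision matrices, and Leyes Carreno et al. (2024) do so by comparing ICA mixing matrices. Both use single-node interventions. The row difference in the proof of Theorem 3 follows the same general idea. Lee et al. (2026) use logarithmically many multi-node interventions to recover the mixing matrix and the graph, which is a stronger target than the triangular recovery considered here.
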